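# The Approximation Threshold for Welfare-Optimal Bailouts in Financial Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a central bank with no budget limit that injects cash into a network of banks, which then clears at its greatest clearing vector. The aim is to minimize the welfare loss: the value destroyed by defaults plus $\lambda$ times the cost to the public. Egressy and Wattenhofer showed that this is NP-hard and asked for approximation algorithms. We determine the best polynomial-time approximation factor for every rational $\lambda>0$ and default cost parameter $\beta\in[0,1)$. Without senior debts it is $1/(1-(1+\lambda)^{-1/\lambda})$, whatever $\beta$ is. With senior debts to the central bank it is a constant defined by two linear differential equations. We give an algorithm that attains this factor on every network. Using the recent proof of the Unique Games Conjecture, we show that attaining any smaller constant is NP-hard.

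## 1 Introduction

A bank failure destroys value, and the failed bank's creditors may fail in turn. A central bank can stop this with public money, but public money has a cost too. The *welfare loss* of Bernard, Capponi and Stiglitz [BCS22] weighs one against the other. Egressy and Wattenhofer [EW21] proved that minimizing it is NP-hard and left its approximability open. So it remained unclear whether a central bank can at least come close to the best decision.

A small example shows the difficulty. Banks $u$ and $v$ each hold cash $1$ and owe $3$ to bank $w$. Bank $w$ holds cash $10$ and owes $13$ to a fourth bank. Suppose that default destroys all of a bank's assets, and that a unit spent counts as much as a unit destroyed. Rescuing both $u$ and $v$ costs $4$. Letting both fail and rescuing $w$ directly costs $5$. Rescuing exactly one of them costs $3$. The best bailout therefore treats identical banks differently, and in a large network many such choices must be coordinated.

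In this paper we find exactly how much an efficient algorithm must lose. We work in the model of [EW21] with an unlimited budget and arbitrary network structure. Theorem 6 gives an algorithm whose factor does not depend on the number of banks or the size of their debts. Theorem 10 shows that no smaller constant is possible unless P = NP. The lower bound uses the Unique Games Theorem of the recent preprint [Ope26], and the algorithm does not. Table 1 lists the thresholds.

| Senior debts | Weight of public cost | Threshold, for $0\le\beta<1$ |
|---|---|---|
| none | any $\lambda>0$ | $\rho(\lambda,0)=1/(1-(1+\lambda)^{-1/\lambda})$ |
| none | $\lambda\to0$ | tends to $e/(e-1)$ |
| none | $\lambda=1$ | $2$ |
| allowed | any $\lambda>0$ | $\rho(\lambda,\beta)$, see Definition 2 |
| either | $\lambda\to\infty$ | $(1+o(1))\lambda/\ln\lambda$, uniformly in $\beta$ |

*Table 1: Approximation thresholds for the welfare loss (Lemma 3, Theorems 6 and 10).*

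Without senior debts, a default cost of one percent gives the same threshold as total destruction. With senior debts the threshold is strictly higher whenever $\beta>0$, but it stays bounded as $\beta\to1$.

## 2 Literature Review

The clearing model is due to Eisenberg and Noe [EN01], and Rogers and Veraart [RV13] added default costs. The closest work to ours is [EW21], which proves NP-hardness of exact welfare loss minimization for $\lambda\ge1$ in networks with senior debts. We adapt two of its ideas: reducing bailouts to sets of banks, and using a "black hole" gadget to destroy unwanted payments.

Most positive results concern other models. Without default costs, Demange [Dem18] identifies the marginal value of an injection, Kanellopoulos, Kyropoulou and Zhou [KKZ22] find optimal injections by linear programming, and Papachristou and Kleinberg [PK22] approximate discrete bailouts under a budget. With default costs, Jackson and Pernoud [JP24] prove hardness of restoring solvency in the worst equilibrium and solve special topologies. For cross-holdings, Klages-Mundt and Minca [KM22] obtain approximations when failure thresholds are random, and Dasaratha, Venkatesh and Vohra [DVV24] treat large stochastic block models. We know of no published worst-case approximation guarantee for the welfare loss on arbitrary networks.

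Our algorithm uses the Lovász extension [Lov83] and the round-or-cut form of the ellipsoid method [GLS88, CFLP00]. Deriving global submodularity from local concavity is in the spirit of Mossel and Roch [MR10]. Our lower bound builds a symmetry gap in the sense of Vondrák [Von13]. We turn it into hardness with a theorem of Ene, Vondrák and Wu [EVW13], which extends [MNRS08]. That theorem assumes Khot's Unique Games Conjecture [Kho02], which is proved in [Ope26].

## 3 Preliminaries

There is a set $N$ of banks and a separate central bank. Bank $u$ has cash $x_u\ge0$, a senior debt $s_u\ge0$ to the central bank, and junior debts $l_{u,v}\ge0$ to other banks. Let $L_u=\sum_v l_{u,v}$ and $\pi_{u,v}=l_{u,v}/L_u$. If $L_u=0$ we put $\pi_{u,u}=1$ and $\pi_{u,v}=0$ for $v\ne u$, so that all rows of $\pi$ sum to one. We fix $\beta\in[0,1)$ and $\lambda>0$, and all data are rational. We write
$$\mu=1+\lambda,\qquad r^+=\max\{r,0\},\qquad r^-=\max\{-r,0\}.$$

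A *bailout* is a vector $y\in\mathbb R_{\ge0}^N$. If each bank $v$ pays $p_v$ to its junior creditors, bank $u$ has assets $a_u=x_u+y_u+\sum_v\pi_{v,u}p_v$. It is *solvent* if $a_u\ge L_u+s_u$, and then $p_u=L_u$. Otherwise $(1-\beta)a_u$ is destroyed, the central bank is paid first, and $p_u=(\beta a_u-s_u)^+$. These rules define a monotone map on payments. As in [RV13, EW21], we use its greatest fixed point.

**Definition 1 (Welfare Loss).** Let $N^-$ be the set of insolvent banks after the bailout $y$. Then
$$WL(y)=(1-\beta)\sum_{u\in N^-}a_u+\lambda\Big(\sum_{u\in N^-}(s_u-\beta a_u)^++\sum_{u\in N}y_u\Big).$$

The threshold depends on the largest share of a failed bank's assets that can go to the central bank. We call it $\gamma$. Thus **$\gamma=\beta$ when senior debts are allowed, and $\gamma=0$ when all $s_u$ are zero.**

**Definition 2 (Threshold).** For $t\in(0,1)$, let $D(\theta)$ and $\sigma(\theta)$ solve
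$$D'=\frac{1-D-\lambda\sigma}{\mu\theta},\qquad \sigma'=\frac{\gamma D}{1-\theta},\qquad D(t)=\sigma(t)=0. \tag{1}$$
Let $\tau$ be the first $\theta\in(t,1)$ at which $D+\lambda\sigma=1$, or $\tau=1$ if there is none. Define
$$\Phi(t)=t+(1-\gamma)\int_t^\tau D+(1-\tau)D(\tau),\qquad \rho(\lambda,\gamma)=\frac1{\inf_{0<t<1}\Phi(t)}.$$

If $\gamma=0$, then $\sigma=0$, $D=1-(t/\theta)^{1/\mu}$ and $\tau=1$. If $\gamma>0$, then $\tau<1$, since otherwise $D$ would keep increasing and $\sigma$ would diverge. In both cases $D$ and $\sigma$ are nondecreasing on $[t,\tau]$ and $D\le1$ there, so $t\le\Phi(t)\le1$.

Put $M_0(\theta)=(1-\gamma)\int_t^\theta D$ and $G_0=M_0+(1-\theta)\sigma$. Differentiation shows that on $[t,\tau]$
$$G_0'=D-\sigma,\qquad \mu\theta D=\theta-t+\lambda G_0. \tag{2}$$
Since $(1-\tau)(1-D(\tau)-\lambda\sigma(\tau))=0$, it follows that
$$\Phi(t)=t+\frac{t+\mu D(\tau)-1}{\lambda}. \tag{3}$$

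**Lemma 3.** *We have $\rho(\lambda,0)=1/(1-(1+\lambda)^{-1/\lambda})$, and $\rho(\lambda,\gamma)>\rho(\lambda,0)$ for $\gamma\in(0,1)$. For each $\lambda$, $\sup_{\gamma<1}\rho(\lambda,\gamma)$ is finite. As $\lambda\to\infty$, $\rho(\lambda,\gamma)=(1+o(1))\lambda/\ln\lambda$ uniformly in $\gamma$.*

*Proof sketch.* By (3) it is enough to estimate $D(\tau)$. Dropping $\sigma$ from (1) gives an upper bound, and (2) gives a lower bound that does not involve $\gamma$. The calculation is in Appendix A.

A set function $f$ is *submodular* if $f(S\cup\{v\})-f(S)$ is nonincreasing in $S\not\ni v$. For $z\in[0,1]^N$, the *level sets* are $S_q=\{u:z_u\ge q\}$ with $0<q\le1$, and the *Lovász extension* is $\hat f(z)=\int_0^1f(S_q)\,dq$. For submodular $f$, it is the maximum of finitely many affine functions, one for each ordering of $N$. One that attains the maximum at $z$ is found by sorting $z$ and evaluating $f$ on the prefixes [Lov83].

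## 4 Choosing Which Banks to Save

It is convenient to let the central bank choose a set of banks and guarantee their debts.

**Definition 4 (Guarantee).** For $S\subseteq N$, let $p(S)$ and $a(S)$ solve
$$a_u=x_u+\sum_v\pi_{v,u}p_v,\qquad p_u=\begin{cases}L_u&u\in S,\\ \min\{L_u,(\beta a_u-s_u)^+\}&u\notin S.\end{cases} \tag{4}$$
Let $\Delta_u(S)=(L_u+s_u-a_u(S))^+$ and $\delta_u(S)=(s_u-\beta a_u(S))^+$. The *default loss*, *bailout spend* and *unpaid senior debt* are
$$\Lambda(S)=(1-\beta)\sum_{u\notin S}a_u(S),\qquad B(S)=\sum_{u\in S}\Delta_u(S),\qquad\delta(S)=\sum_{u\notin S}\delta_u(S).$$
The *public cost* is $P=B+\delta$, and $WL(S)=\Lambda(S)+\lambda P(S)$.

The map in (4) is monotone and a $\beta$-contraction in the $\ell_1$ norm. So its fixed point is unique and is nondecreasing in $S$. Note that every bank outside $S$ is charged default costs, even one that could pay its debts.

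We will often use conservation of money. Define the *excess* of $u$ as
$$e_u=a_u-s_u-p_u\quad(u\in S),\qquad e_u=\beta a_u-s_u-p_u\quad(u\notin S).$$
With $K=\sum_u(x_u-s_u)$, summing over all banks gives
$$\sum_ue_u(S)=K-\Lambda(S). \tag{5}$$
The negative parts $e_u^-$ add up to $P(S)$. The positive part $e_u^+$ equals $(a_u-s_u-L_u)^+$ in $S$ and $(\beta a_u-s_u-L_u)^+$ outside $S$. Hence $V=\sum_ue_u^+$ is nondecreasing in $S$, and so is
$$W:=P-\Lambda=V-K. \tag{6}$$

**Lemma 5.** *The bailout that pays $\Delta_u(S)$ to each $u\in S$ has welfare loss at most $WL(S)$. Moreover, $\min_yWL(y)=\min_SWL(S)$.*

*Proof sketch.* After this bailout, actual payments are at least $p(S)$, which can only help. Conversely, any bailout can be replaced by a guarantee for the banks it leaves solvent. By (6), this raises neither the default loss nor the public cost. Appendix B has the details.

We write $OPT$ for this minimum.

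## 5 Approximating Welfare Loss

**Theorem 6.** *Let $\lambda>0$ and $\beta\in[0,1)$ be rational. There is a deterministic polynomial-time algorithm that, for every financial network, finds a bailout with welfare loss at most $\rho(\lambda,\beta)\,OPT$. If the network has no senior debts, the welfare loss is at most $\rho(\lambda,0)\,OPT$.*

The example in the introduction shows that $WL$ is not submodular. We will instead bound each of its two terms from below by a family of submodular functions. We then look for a fractional guarantee that satisfies the bounds indexed by its own level sets, and show that one of these level sets is good.

We begin with the default loss. The obstacle is the convex kink in $(\beta a_u-s_u)^+$. For a reference set $A$, let
$$Z=\{u\notin A:\beta a_u(A)<s_u\}.$$
Change the rule in (4) for $u\notin S$ to
$$p_u=0\quad(u\in Z),\qquad p_u=\min\{L_u,\beta a_u-s_u\}\quad(u\notin Z).$$
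Payments may now be negative, but the map is still a monotone contraction. We write $p^A(S)$, $a^A(S)$, $e^A(S)$ and $\Lambda^A(S)$ for the quantities of the changed system. They also satisfy (5). The new rule never pays more than the old one, and $p(A)$ satisfies both rules when $S=A$. Therefore
$$a^A(S)\le a(S),\qquad a^A(A)=a(A).$$

**Lemma 7.** *The function $\Lambda^A$ is submodular and $\Lambda^A\le\Lambda$. Moreover,*

*(a) $\Lambda^A(S)\ge(1-\gamma)\Lambda(S)$ for $S\supseteq A$;*

*(b) $\Lambda^A(S)\ge\Lambda(S)-\delta(S)+\delta(A)$ for $S\subseteq A$.*

*Proof.* Let $f$ be nondecreasing and submodular. A nondecreasing concave function of $f$ has the same two properties. Also, $f(S)\mathbf 1[u\notin S]$ is submodular. Indeed, its second difference in $u$ and $v$ is $f(S)-f(S\cup\{v\})\le0$, and its other second differences are zero or those of $f$.

The changed rule has the form
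$$p_u=L_u+(\psi_u(a_u)-L_u)\,\mathbf 1[u\notin S],$$
where $\psi_u\le L_u$ is nondecreasing and concave. Iterate it from $p=0$. By the two facts above, every coordinate of every iterate is nondecreasing and submodular in $S$. The same then holds for $p^A_u$ and $a^A_u$. Hence $\Lambda^A(S)=(1-\beta)\sum_ua_u^A(S)\mathbf 1[u\notin S]$ is submodular. It is at most $\Lambda(S)$ because $a^A\le a$.

By (5), $\Lambda(S)-\Lambda^A(S)=\sum_u(e_u^A-e_u)$. For $u\in S$ the summand is at most $0$. For $u\notin S\cup Z$ we have $e^A_u=(\beta a_u^A-s_u-L_u)^+\le e_u^+$, so the summand is at most $\delta_u(S)$. For $u\in Z\setminus S$ we have $e_u^A=\beta a_u^A-s_u$.

(a) Without senior debts, $\Lambda^A=\Lambda$. Otherwise $\gamma=\beta$. Since $S\supseteq A$, we have $\delta_u(S)=0$ for $u\notin S\cup Z$, and $a^A(S)\ge a(A)\ge0$. Using $e_u\ge-s_u$ on $Z\setminus S$ gives
$$\Lambda(S)-\Lambda^A(S)\le\beta\sum_{u\notin S}a^A_u(S)=\frac\beta{1-\beta}\Lambda^A(S).$$

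(b) Since $S\subseteq A$, every $u\in Z$ lies outside $S$ and has $\beta a_u(S)<s_u$. So $e_u=\beta a_u-s_u\ge e_u^A$, and
$$\Lambda(S)-\Lambda^A(S)\le\delta(S)-\sum_{u\in Z}\delta_u(S)\le\delta(S)-\delta(A).\qquad\square$$

Next we bound the public cost, using a second reference set $U$.

**Lemma 8.** *For all $A,U\subseteq N$, the function*
$$P^{A,U}(S)=W(U)-\sum_{u\in U\setminus S}\Delta_u(U)+\Lambda^A(S\cup U)$$
*is submodular and satisfies $P^{A,U}\le P$.*

*Proof.* Submodularity follows from Lemma 7. Since $\Delta_u$ and $\delta_u$ are nonincreasing,
$$P(S)\ge\sum_{u\in S}\Delta_u(S\cup U)+\delta(S\cup U)\ge P(S\cup U)-\sum_{u\in U\setminus S}\Delta_u(U).$$
Finally, $P(S\cup U)=W(S\cup U)+\Lambda(S\cup U)\ge W(U)+\Lambda^A(S\cup U)$. $\square$

The following lemma is the main step. It shows that equations (1) describe the worst possible sequence of level sets.

**Lemma 9.** *Let $z\in[0,1]^N$ and $\ell,c\ge0$. Suppose that*
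$$\ell\ge\widehat{\Lambda^A}(z),\qquad c\ge\widehat{P^{A,U}}(z) \tag{7}$$
*for all level sets $A\supseteq U$ of $z$. Then some level set $S_q$ has $WL(S_q)\le\rho(\lambda,\gamma)(\ell+\lambda c)$.*

*Proof.* If some level set has welfare loss zero, we are done. Otherwise rescale all amounts so that $\min_qWL(S_q)=1$. We must show $\ell+\lambda c\ge\inf\Phi$. By increasing $c$ slightly and taking a limit, we may assume that $t:=\lambda c$ is positive. As $\Phi\le1$, we may also assume $t<1$. We will prove $\ell\ge\Phi(t)-t$.

*Step 1: reduction to one dimension.* Write $\Lambda(q)$ for $\Lambda(S_q)$, and similarly for $B$, $\delta$ and $W$. These are step functions. Let $E=\Lambda-\delta=B-W$, and define
$$M(\theta)=(1-\gamma)\int_0^\theta\Lambda,\qquad G(\theta)=\sup_{0<\xi\le\theta}\Big\{M(\xi)+(1-\xi)\delta(\xi)+\int_\xi^\theta E\Big\}.$$
Directly from this definition,
$$G(\theta)-\int_0^\theta E\ \text{ is nondecreasing},\qquad G\ge M+(1-\theta)\delta. \tag{8}$$

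Fix $\xi\le\theta$ and take $A=S_\xi$ and $U=S_\theta$. Lemma 7 gives
$$\int_0^\theta\Lambda^A(S_q)\,dq\ge M(\xi)+\int_\xi^\theta E+(\theta-\xi)\delta(\xi). \tag{9}$$
For $q\le\theta$ we have $P^{A,U}(S_q)=W(\theta)+\Lambda^A(S_q)$. For $q>\theta$, Lemma 7(b) gives
$$P^{A,U}(S_q)\ge W(\theta)-B(\theta)+\Lambda^A(U)\ge\delta(\xi).$$
Insert these bounds and (9) into (7), using $\theta=1$ for the first inequality. Taking the supremum over $\xi$ yields
$$\ell\ge G(1),\qquad c\ge\theta W(\theta)+G(\theta). \tag{10}$$
Since $1\le WL(S_\theta)=\mu\Lambda(\theta)+\lambda W(\theta)$, we obtain
$$\mu\theta\Lambda\ge\theta-t+\lambda G. \tag{11}$$

*Step 2: comparison on $[t,\tau]$.* Let $g=G-G_0$ and $m=M-M_0$. Both are nonnegative at $t$. By (2), (8) and (11),
$$\Lambda-D\ge\frac{\lambda g}{\mu\theta},\qquad\delta-\sigma\le\frac{g-m}{1-\theta}.$$
Hence, as measures on $[t,\tau)$,
$$dg\ge\Big(\frac{\lambda g}{\mu\theta}+\frac{m-g}{1-\theta}\Big)d\theta,\qquad dm\ge(1-\gamma)\frac{\lambda g}{\mu\theta}\,d\theta.$$

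Each unknown has a nonnegative coefficient in the inequality for the other, so the usual comparison argument for cooperative systems applies. Fix $\tau'\in(t,\tau)$ and let $\tilde g=e^{\theta/(1-\tau')}g$. On $[t,\tau']$, both $d\tilde g$ and $dm$ are bounded below by combinations of $\tilde g\,d\theta$ and $m\,d\theta$ with bounded nonnegative coefficients. So the bounded function $h=\tilde g^-+m^-$ satisfies $h(\theta)\le C\int_t^\theta h$ for some constant $C$. Grönwall's inequality gives $h=0$. Thus $G\ge G_0$ on $[t,\tau)$. By (8), $G$ can only jump upwards, so $G(\tau)\ge G_0(\tau)$ too.

*Step 3: the interval $[\tau,1]$.* From $B\ge0$ and (10) we get $E\ge-W\ge(G-c)/\theta$. With (8), this shows that $(G-c)/\theta$ is nondecreasing. By (2) and (3),
$$\ell\ge G(1)\ge c+\frac{G_0(\tau)-c}{\tau}=\frac{t+\mu D(\tau)-1}{\lambda}=\Phi(t)-t.\qquad\square$$

*Proof of Theorem 6.* All set functions above can be evaluated exactly in polynomial time (Appendix C). For a target $T\ge0$, consider the polytope of points $(z,\ell,c)\in[0,1]^N\times\mathbb R^2_{\ge0}$ that satisfy $\ell+\lambda c\le T$ and satisfy (7) for *all* $A,U\subseteq N$. Its defining inequalities have polynomial bit length. By Lemmas 7 and 8, it contains $(\mathbf 1_S,\Lambda(S),P(S))$ whenever $WL(S)\le T$.

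Run the ellipsoid method for deciding whether a rational polyhedron is empty [GLS88]. At each queried point, check the bounds on the variables, the target, and (7) for the $O(|N|^2)$ pairs of level sets of that point. If a check fails, return a violated linear inequality. If all checks pass, stop and call $T$ *accepted*. Lemma 9 then gives a level set with welfare loss at most $\rho(\lambda,\gamma)T$. Every returned inequality is valid for the polytope, so the method cannot wrongly declare it empty. Hence every $T\ge OPT$ is accepted in polynomial time.

It remains to find an accepted $T\le OPT$. The denominator of $OPT$ is at most $2^b$ for a known polynomial $b$. Try $T=0$. If it is rejected, bisect $[0,WL(N)]$ until a rejected value and a larger accepted value are less than $2^{-2b}$ apart. Their interval contains at most one fraction with denominator at most $2^b$, and we try that fraction as well. Either $OPT$ is this fraction, or $OPT$ exceeds the accepted endpoint. We take the best set found and turn it into a bailout with Lemma 5. $\square$

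## 6 Limits of Approximation

**Theorem 10.** *Fix rational $\lambda>0$ and $\beta\in[0,1)$. By the Unique Games Theorem [Ope26], it is NP-hard to approximate the minimum welfare loss within any constant factor below $\rho(\lambda,\beta)$. On networks without senior debts, the same holds for any constant factor below $\rho(\lambda,0)$.*

We first remove partial payments between banks. For $S\subseteq N$, let $a_u^\circ=x_u+\sum_{v\in S}l_{v,u}$. Charge bank $u$ the amount
$$\begin{cases}\lambda(L_u+s_u-a_u^\circ)^+&u\in S,\\ a_u^\circ-\min\{s_u,\beta a_u^\circ\}+\lambda(s_u-\beta a_u^\circ)^+&u\notin S.\end{cases}$$
The *ideal cost* $I(S)$ is the sum of these charges. It is the welfare loss we would see if all payments from failed banks to junior creditors were destroyed.

**Lemma 11.** *Given a network and a rational $\eta>0$, one can construct in polynomial time a network whose minimum welfare loss is within $\eta$ of $\min_SI(S)$. The construction adds no senior debts.*

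*Proof sketch.* Give each bank a twin, and let the two owe each other a very large amount. If both are guaranteed, these debts cancel. If neither is, almost all junior payments circulate between them until default costs have consumed them. So the pair acts as a black hole that can be switched off. See Appendix D.

Now we construct a network in which treating similar banks alike is as costly as Theorem 6 permits.

**Lemma 12.** *For every $t\in(0,1)$ and $\varepsilon>0$, there are a network $H$ and a random set $\mathbf S$ of its banks such that:*

*(a) $\mathbb E\,I(\mathbf S)\le\Phi(t)+\varepsilon$;*

*(b) $I(S)\ge1-\varepsilon$ for every set $S$ that does not separate two banks with the same probability of lying in $\mathbf S$.*

*If $\gamma=0$, then $H$ has no senior debts.*

*Proof.* Extend $D$ and $\sigma$ as constants on $[\tau,1]$, and put $R=(1-D-\lambda\sigma)/\lambda\ge0$. All three functions are Lipschitz on $[t,1]$, and throughout this interval
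$$D+\lambda R+\lambda\sigma=1,\qquad D'=\frac{\lambda R}{\mu\theta}. \tag{12}$$
In particular $D'$ is Lipschitz. Take a large integer $k$, let $i_0=\lceil tk\rceil$, and write $D_i,R_i,\sigma_i$ for the values at $i/k$. Constants in $O(\cdot)$ do not depend on $k$ or $i$. We construct $H$ as follows.

- There is a bank for each $X\subseteq\{1,\dots,k\}$ with $|X|\ge i_0$. Its *level* is $|X|$. Two banks are *neighbors* if their sets differ in one element.
- For $i_0<i\le k$, level $i$ owes level $i-1$ a total of $D_i$, and level $i-1$ owes level $i$ a total of $R_i$. Both totals are spread evenly over the pairs of neighbors.
- Each level $i<k$ has total senior debt $\sigma_{i+1}-\sigma_i$, spread evenly over its banks.
- The bank at level $k$ has cash $D_k$ and owes $R_k$ to one further bank $o$, which has cash $1$ and no debts. No other bank has cash.

Choose $\omega\in\{1,\dots,k\}$ uniformly, and let $\mathbf S$ consist of $o$ and all $X\ni\omega$. A bank at level $i$ lies in $\mathbf S$ with probability $i/k$. In what follows we multiply the amounts of a level $i$ bank by $\binom ki$, so that the cost of a level is the average charge of its banks.

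(a) Consider a bank in $\mathbf S$ at level $i_0<i<k$. All its upper neighbors lie in $\mathbf S$, and so do exactly $i-1$ of its $i$ lower neighbors. By (12), its debts minus its assets are
$$R_{i+1}+D_i+\sigma_{i+1}-\sigma_i-\frac{i-1}{i}R_i-D_{i+1}=\frac{R_i}i-\frac\mu\lambda(D_{i+1}-D_i)=O(k^{-2}).$$
The bank at level $k$ is short by $R_k/k$. A bank in $\mathbf S$ at level $i_0$ is short by $1/\lambda+O(1/k)$, and such banks form a fraction $t+O(1/k)$ of their level. So the banks in $\mathbf S$ cost $t+O(1/k)$ in total.

A bank outside $\mathbf S$ at level $i$ has exactly one neighbor in $\mathbf S$, namely $X\cup\{\omega\}$. It receives $D_{i+1}/(k-i)$. Such banks form a fraction $(k-i)/k$ of the level. There are three cases.

- If $\gamma=0$ or $i/k\ge\tau$, they have no senior debt and cost $D_{i+1}/k$ together.
- If $\gamma=\beta>0$ and $(i+1)/k\le\tau$, then (1) and $\tau<1$ show that the senior debt of each is $\beta D_{i+1}/(k-i)+O(k^{-2})$. They cost $(1-\gamma)D_{i+1}/k+O(k^{-2})$ together.
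- At most one level remains, and it costs $O(1/k)$.

Adding up gives Riemann sums for the last two terms of $\Phi(t)$. Hence $I(\mathbf S)=\Phi(t)+O(1/k)$.

(b) Such a set $S$ consists of whole levels, and it contains $o$ exactly when it contains level $k$. If $o\notin S$, then $o$ alone costs at least $1$. Otherwise let $i$ be the lowest level in $S$. If $i=i_0$, this level is short by $1/\lambda-O(1/k)$ and costs $1-O(1/k)$.

If $i>i_0$, level $i$ receives nothing from below and is short by at least $R_i-O(1/k)$. Level $i-1$ receives $D_i$ and has senior debt $O(1/k)$, so it costs at least $D_i-O(1/k)$. The levels below it receive nothing and leave senior debts of $\sigma_i-O(1/k)$ unpaid. By (12),
$$I(S)\ge\lambda R_i+D_i+\lambda\sigma_i-O(1/k)=1-O(1/k).$$

Finally, $I$ is continuous in the data of $H$. So we can fix a large $k$ and replace the nonzero data by nearby rationals. $\square$

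To turn this gap into hardness we use constraint satisfaction. Let $\mathcal F$ be a finite family of $[0,1]$-valued functions of Boolean variables. An instance of Min-CSP($\mathcal F$) is a nonnegatively weighted sum of *constraints*, each of which applies a member of $\mathcal F$ to a tuple of variables. The goal is to minimize this sum. The *Basic LP* chooses a marginal for each variable and, for each constraint, a distribution on its variables with those marginals. It minimizes the weighted sum of expected values. Let $\mathrm{NAE}_2$ be the function that is $1$ on two unequal bits and $0$ on two equal bits.

**Theorem 13** ([EVW13]; see also [CM17, Theorem 3.4])**.** *Suppose that $\mathrm{NAE}_2\in\mathcal F$, and that some instance has Basic LP value at most $c_0$ and optimum at least $c_1$. Under the Unique Games Conjecture, for every $\varepsilon>0$ there is $\nu>0$ such that it is NP-hard to distinguish instances of Min-CSP($\mathcal F$) with optimum at most $(c_0+\varepsilon)\nu$ from those with optimum at least $(c_1-\varepsilon)\nu$.*

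*Proof of Theorem 10.* Take $H$ and $\mathbf S$ from Lemma 12. Let $f$ be the ideal cost of $H$, viewed as a function with one Boolean variable per bank, and let $\mathcal F=\{f,\mathrm{NAE}_2\}$. The constant needed to scale $f$ into $[0,1]$ can be absorbed into the weights.

Consider the instance with one $f$ constraint of weight $1$, and an $\mathrm{NAE}_2$ constraint of weight $1$ for each pair of banks with the same probability of lying in $\mathbf S$. Its optimum is at least $1-\varepsilon$ by Lemma 12(b). The Basic LP can use the law of $\mathbf S$ for $f$ and two equal bits for each $\mathrm{NAE}_2$ constraint, so its value is at most $\Phi(t)+\varepsilon$. By Theorem 13 and [Ope26], it is NP-hard to distinguish optimum at most $(\Phi(t)+2\varepsilon)\nu$ from optimum at least $(1-2\varepsilon)\nu$.

Given any instance of Min-CSP($\mathcal F$), we construct a network as follows.

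- For each variable, add a *variable bank* with no cash.
- For each $f$ constraint of weight $w$, add a copy of $H$ with all amounts multiplied by $w$.
- For each $\mathrm{NAE}_2$ constraint of weight $w$, add two banks with no cash that owe each other $w/\mu$.
- *Tie* each bank in these gadgets to the variable bank for its position in the constraint, by letting the two owe each other $Q$.

If $S$ separates two tied banks, the one outside $S$ is charged at least $(1-\beta)Q$. We choose $Q$ so that this exceeds the cost of every assignment.

A set that separates no tied banks corresponds to an assignment. Inside $S$ the ties add equally to assets and debts, and outside $S$ they carry no payments. So they change no charges, and the variable banks cost nothing. Each copy of $H$ costs $w$ times the value of $f$. Each two-bank gadget costs $0$ if its bits agree, and $w/\mu+\lambda w/\mu=w$ if they differ. Thus $\min_SI(S)$ equals the optimum of the instance.

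Now apply Lemma 11 with $\eta=\varepsilon\nu$. The welfare loss of a given bailout can be computed in polynomial time (Appendix C). It is therefore NP-hard to approximate the minimum within any factor below $(1-3\varepsilon)/(\Phi(t)+3\varepsilon)$. Suitable $t$ and $\varepsilon$ bring this arbitrarily close to $\rho(\lambda,\gamma)$. For $\gamma=0$, no senior debts were used. $\square$

## 7 Conclusion

We have determined the approximation threshold for minimizing welfare loss with an unlimited budget, both with and without senior debts. Although optimal bailouts are NP-hard to find, the resulting loss is a constant factor that does not grow with the financial system. The same two differential equations describe the worst case of the algorithm and the debts of the hard networks.

Several questions remain. Our algorithm relies on the ellipsoid method, and a combinatorial version would be more practical. Our hard networks contain large mutual debts, so the threshold may be lower when cycles of debt have been netted out. Our guarantee also does not cover fixed budgets, the least clearing vector, or banks that change their contracts in anticipation of a bailout.

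## A Proof of Lemma 3

For $\gamma=0$, equation (3) reads $\Phi(t)=1+(\mu/\lambda)(t-t^{1/\mu})$. Its minimum is $1-\mu^{-1/\lambda}$, attained at $t=\mu^{-\mu/\lambda}$.

For $\gamma>0$, the inequalities $\sigma\ge0$ and $\tau<1$ give $D(\tau)\le1-(t/\tau)^{1/\mu}<1-t^{1/\mu}$. Using (3) at the same $t$ shows that $\rho(\lambda,\gamma)>\rho(\lambda,0)$.

For the upper bounds, $M_0\ge0$ and (2) give $\lambda(1-\theta)\sigma\le\mu\theta D-\theta+t$. Hence on $[t,\tau]$
$$\mu\theta D'\ge(1-\theta)(1-D-\lambda\sigma)\ge1-t-(1+\lambda\theta)D.$$
If $\tau<1$, the right side is at most $0$ at $\tau$. So the outer inequality remains true when $D$ is extended as a constant. Fix $b\in(t,1)$ and let $\kappa=1+\lambda b$. Integrating $\mu\theta D'\ge1-t-\kappa D$ over $[t,b]$ gives
$$D(\tau)\ge\frac{1-t}\kappa\Big(1-(t/b)^{\kappa/\mu}\Big). \tag{13}$$

Take $b=1/2$. As $t\to0$, the right side of (13) tends to $1/(1+\lambda/2)>1/\mu$. By (3), $\Phi(t)$ is then bounded away from zero for small $t$, uniformly in $\gamma$. For the other $t$ we use $\Phi(t)\ge t$. This proves that the supremum over $\gamma$ is finite.

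Finally let $\lambda\to\infty$. If $t\ge(\ln\lambda)/\lambda$, then $\Phi(t)\ge(\ln\lambda)/\lambda$. Otherwise take $b=1/\ln^2\lambda$, so that $\kappa/\mu=(1+o(1))/\ln^2\lambda$ and $\ln(b/t)\ge(1-o(1))\ln\lambda$. Then (13) gives $\mu D(\tau)\ge(1-o(1))\ln\lambda$, and (3) gives $\Phi(t)\ge(1-o(1))(\ln\lambda)/\lambda$. The matching bound follows from $1-\mu^{-1/\lambda}=(1+o(1))(\ln\lambda)/\lambda$. $\square$

## B Proof of Lemma 5

For a bailout $y$, let $p^*$ be the greatest clearing vector and $a^*$ the assets. Let $\Lambda^*$ be the default loss, $P^*$ the bailout spend plus unpaid senior debt, and $V^*=\sum_u(a_u^*-L_u-s_u)^+$. Summing all balance sheets gives $P^*-\Lambda^*=V^*-K$, as in (6).

First fix $S$, and let $y_u=\Delta_u(S)$ on $S$ and $y_u=0$ elsewhere. The clearing map sends $p(S)$ to a vector at least as large, so $p^*\ge p(S)$ by Tarski's theorem. It follows that all banks in $S$ are solvent, $P^*\le P(S)$ and $V^*\ge V(S)$. Therefore
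$$WL(y)=K-V^*+\mu P^*\le K-V(S)+\mu P(S)=WL(S).$$

Conversely, fix $y$ and let $S$ be its set of solvent banks. The map in (4) sends $p^*$ to a vector at most as large, so $p(S)\le p^*$ and $a(S)\le a^*$. This gives $\Lambda(S)\le\Lambda^*$ and $V(S)\le V^*$. By (6), also $P(S)\le P^*$. Hence $WL(S)\le WL(y)$. $\square$

## C Computing Payments

In (4) and in the changed systems of Section 5, a bank $u\notin S$ pays $\min\{L_u,\varphi_u(a_u)\}$. Here $\varphi_u(a)$ is one of $(\beta a-s_u)^+$, $\beta a-s_u$ and $0$.

Maintain a set $C\supseteq S$, starting from $C=N$. Solve the system with $p_u=L_u$ on $C$ and $p_u=\varphi_u(a_u)$ elsewhere. This is a monotone contraction, so its solution is the least vector with $p_u=L_u$ on $C$ and $p_u\ge\varphi_u(a_u)$ elsewhere. A linear program that minimizes $\sum_up_u$ finds it. Then remove from $C$ all $u\notin S$ with $\varphi_u(a_u)<L_u$, and repeat.

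Payments only decrease, so a removed bank stays below $L_u$. After at most $|N|+1$ rounds nothing is removed, and we have the required fixed point. It solves a linear program in the input data, so its bit length is polynomial.

The same procedure computes the greatest clearing vector after a bailout $y$, as in [RV13]. Add $y$ to the cash, take $S=\varnothing$ and $\varphi_u(a)=(\beta a-s_u)^+$, and remove a bank when $a_u<L_u+s_u$. By induction, only banks that are insolvent in the greatest clearing vector are removed, and payments never fall below that vector. The final vector is clearing, so it is the greatest one.

## D Proof of Lemma 11

Let $Y=1+\sum_u(x_u+L_u+s_u)$, so that $\min_SI(S)\le I(N)\le\lambda Y$. Give each bank $u$ a twin $u'$ with no cash and no senior debt, and set $l_{u,u'}=l_{u',u}=Q'$. Choose $Q'$ of polynomial bit length such that
$$(1-\beta)Q'>\mu Y,\qquad \zeta:=\frac{Y^2}{(1-\beta)Q'}\le\frac\eta{\mu+1}.$$
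By Lemma 5 it suffices to consider guarantees. A guarantee that separates a bank from its twin has default loss at least $(1-\beta)Q'>\min_SI(S)$. Every other guarantee $\tilde S$ consists of a set $S\subseteq N$ and its twins. We show that $|WL(\tilde S)-I(S)|\le\eta$.

The banks outside $\tilde S$ obtain at most $Y$ from their cash and from $\tilde S$, and they pass on at most a share $\beta$ of their assets. So their assets total at most $Y/(1-\beta)<Q'$, and none of them reaches the cap in (4). Each sends at most a share $Y/Q'$ of its payment along original debts. These payments, which we call *leaks*, total at most $\zeta$. Let $\tilde a_u$ be the cash of $u$ plus its receipts along original debts. Then $\sum_u|\tilde a_u-a_u^\circ|\le\zeta$.

If $u\in S$, the twin debts cancel. Bank $u$ has shortfall $(L_u+s_u-\tilde a_u)^+$, and its twin has none.

Now let $u\notin S$. If $\beta\tilde a_u\le s_u$, then $p_u=p_{u'}=0$ is the unique solution of the pair's two payment equations. If $\beta\tilde a_u>s_u$, the senior debt is paid in full. In both cases the central bank receives $\min\{s_u,\beta\tilde a_u\}$. The rest of $\tilde a_u$, apart from the leak of $u$, is the default loss of the pair.

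So each pair contributes its ideal charge evaluated at $\tilde a_u$, minus its leak. The charges are $\mu$-Lipschitz in the assets. Hence $|WL(\tilde S)-I(S)|\le(\mu+1)\zeta\le\eta$. $\square$
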